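# Estimation of the nonparametric function in high-dimensional partially linear models from many subpopulations of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a partially linear model in which $m$ subpopulations share an $\alpha$-smooth function, $\alpha\ge1$, while each has its own $s$-sparse vector of $p$ linear coefficients, of arbitrary magnitude. The errors are Gaussian, and the covariates have the same continuous distribution in all subpopulations. We keep $s$ and the subpopulation size $n$ fixed, so that no coefficient vector can be estimated consistently. If $n\le s$, the data are useless in the minimax sense. If $n>s$, the pointwise minimax mean squared error is of order $\min\{1,(p^{2s/(n-s+2)}/m)^{2\alpha/(2\alpha+1)}\}$, for all $p$ and $m$, over well-conditioned Gaussian designs whose dependence on the nonparametric covariate is bounded and known. For fixed $p$ and an unknown design satisfying continuity and overlap conditions, we also find the exact cost of the linear part. The efficiency bound for the locally smoothed function is the oracle variance divided by $1-R$, where $R$ is a normalized minimax denoising risk in a single subpopulation. An asymptotically normal estimator comes arbitrarily close to this bound.

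*MSC2020 subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Asymptotic efficiency, heterogeneous data, incidental parameters, minimax rate, sparsity.

## 1. Introduction

In this paper, we ask how well a common nonparametric function can be estimated from many small studies, each with its own high-dimensional linear part. Zhao, Cheng and Liu (2016) introduced this heterogeneous partially linear model with a low-dimensional linear part, and Wang et al. (2017) treated additive functions. Lian, Zhao and Lv (2019) allowed a sparse high-dimensional linear part and asked whether, and how, it changes the distribution of an estimator of the function. Their motivation was the combination of genetic studies, each of which is small.

Their answer, however, concerns large studies. The projected spline estimator averages local estimates that are corrected for the bias of the lasso, and its analysis requires the study size $n$ to be much larger than $\sqrt N$, where $N=mn$. The single-sample results of Gregory, Mammen and Wahl (2016) and Guo, Yuan and Zhang (2019) also rest on consistent estimation of the nuisance part. When data become massive only because studies accumulate, $n$ stays bounded and the coefficients are incidental parameters in the sense of Neyman and Scott (1948). Panel data methods that eliminate individual coefficients need $n>p$ (Chamberlain (1992)) or $n=p$ (Graham and Powell (2012)).

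We solve the problem for fixed $n$ and $s$, with Gaussian errors, a common continuous covariate distribution and no bound on the coefficients. There are two main results.

The first is the minimax rate. Nothing can be learned if $n\le s$. If $n>s$, the linear part acts as if the noise variance were multiplied by a factor of order

$$p^{2s/(n-s+2)}. \tag{1.1}$$

This holds without logarithmic factors, for all $p$ and $m$, over well-conditioned Gaussian designs whose dependence on the nonparametric covariate is bounded and known. For instance, if each study has two observations and one active predictor, consistent estimation is possible exactly when $p=o(N^{3/2})$.

The second result gives the exact factor when $p$ is fixed. The design is now unknown and need not be Gaussian, but must satisfy continuity and overlap conditions. Relative to a local polynomial estimator that knows all the coefficients, the best worst-case variance is larger by the factor $1/(1-R)$. Here $R$ is the normalized minimax risk for estimating the linear part of one observation from its own study. We prove this lower bound, and construct an asymptotically normal estimator that comes within any prescribed distance of it.

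For a single regression, Verzelen (2012) showed that the prediction risk grows like $\exp\{Cs\log(p/s)/n\}$ once $s\log(p/s)$ exceeds $n$, with unspecified constants $C$. Reeves, Xu and Zadik (2019) found a sharp recovery threshold for binary coefficients. It is also known that $s+1$ generic noiseless measurements determine an $s$-sparse vector (see Baron et al. (2009)). These results do not concern a function shared by many regressions, and as far as we know the exponent in (1.1) is new.

The second result uses several existing ideas. Lin and Carroll (2006) found the variance of kernel estimators for clustered data with a specified likelihood. Bickel and Klaassen (1986) and Strasser (1996) related incidental parameters to mixture models for finite-dimensional targets. The link between denoising risk and least Fisher information goes back to Huber (1964), Brown (1971) and Bickel (1981). Our balancing weights are in the spirit of Hirshberg and Wager (2021), and we select a score by the criterion of Hyvärinen (2005). The new task is to attain the bound when the design is unknown and the coefficients are unbounded and follow no mixing distribution.

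Section 2 presents the model and the estimators. Section 3 states and proves the theorems, and Section 4 concludes. Lemmas are collected in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_0$ for the number of nonzero entries. The matrix $\mathbf X_S$ consists of the columns of $\mathbf X$ indexed by $S$, and $Z$ is a standard normal variable. Positive constants $c,C$ may change from line to line.

## 2. Partially linear model with small subpopulations

We observe

$$y_{ji}=f(w_{ji})+\mathbf x_{ji}^{\rm T}\beta^{(j)}+\epsilon_{ji},\qquad j=1,\dots,m,\quad i=1,\dots,n, \tag{2.1}$$

where $\beta^{(j)}\in\mathbb R^p$, $\|\beta^{(j)}\|_0\le s$ and $1\le s\le p$. The target is $f(w_0)$ at a fixed $w_0\in(0,1)$.

Let $\alpha\ge1$ and $q=\lceil\alpha\rceil$. The class $\mathcal F(L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,q-1$ are bounded by $L$, the last being Hölder continuous of order $\alpha-q+1$ with constant $L$.

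Let $K$ be an infinitely differentiable probability density supported on $[-1,1]$, and let $U(u)=(1,u,\dots,u^{q-1})^{\rm T}$. For a bandwidth $h\le h_0:=w_0\wedge(1-w_0)$, put

$$u_{ji}=\frac{w_{ji}-w_0}{h},\qquad U_{ji}=U(u_{ji}),\qquad \Omega_{ji}=\frac{K(u_{ji})U_{ji}}{mh}.$$

Our starting point is simple. If $\mathbf b$ is computed from observations $2,\dots,n$ of subpopulation $j$, then

$$y_{j1}-\mathbf x_{j1}^{\rm T}\mathbf b=f(w_{j1})+\mathbf x_{j1}^{\rm T}(\beta^{(j)}-\mathbf b)+\epsilon_{j1}.$$

After $\mathbf x_{j1}$ is reweighted to have a symmetric distribution, this residual is symmetric about $f(w_{j1})$, however poor $\mathbf b$ is. We can therefore use a list of guesses in place of an estimate of $\beta^{(j)}$. Wrong guesses add variance but no bias.

The list has to be kept short. Suppose $n>s$ and set

$$\rho=p^{s/(n-s+2)},\qquad t_k=\rho\,p^{-k/(n-k+2)},\quad k=0,\dots,s, \tag{2.2}$$

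so that $\rho=t_0\ge\dots\ge t_s=1$. Within a subpopulation, let $\mathbf Y$ and $\mathbf X$ contain the responses and linear covariates of observations $2,\dots,n$. For $|S|\le s$, let $\mathbf b_S\in\mathbb R^p$ be the least squares vector supported on $S$, and let $D_S=\|\mathbf Y-\mathbf X\mathbf b_S\|$. Say that $S$ *fits* if $D_S\le t_{|S|}$. The list $\mathcal L_j$ consists of the sets that fit and have no proper subset that fits.

With $\varphi_t(z)=z\exp\{-z^2/(2t^2)\}$, define

$$G(\theta)=\sum_{j=1}^m\Omega_{j1}\,e^{-v(w_{j1})^{\rm T}\mathbf x_{j1}}\sum_{S\in\mathcal L_j}\varphi_{t_{|S|}}\big(y_{j1}-U_{j1}^{\rm T}\theta-\mathbf x_{j1}^{\rm T}\mathbf b_S^{(j)}\big). \tag{2.3}$$

The function $v$, specified in (A5) below, recenters the design. The *list estimator* $\check f(w_0)$ is the first coordinate of a minimizer $\check\theta$ of $\|G\|$ over $[-L,L]^q$.

To obtain the best constant, we replace the inner sum in (2.3) by a general score. Consider the following denoising problem. The rows of an $n\times p$ matrix $\mathbf X$ are independent. The first row $\mathbf x_1$ has the law of $\mathbf x$ given $w=w_0$, and the others have the marginal law of $\mathbf x$. We observe $\mathbf X$ and $\mathbf z=\mathbf X\beta+\epsilon$, where $\epsilon\sim N(0,\sigma^2\mathbf I)$. Define

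$$R=\sigma^{-2}\inf_{d}\sup_{\|\beta\|_0\le s}E\{d(\mathbf z,\mathbf X)-\mathbf x_1^{\rm T}\beta\}^2. \tag{2.4}$$

Writing $d=z_1-\sigma^2\psi$ gives $(1-R)/\sigma^2=\sup_\psi\inf_\beta J(\psi,\beta)$, where

$$J(\psi,\beta)=2\sigma^{-2}E[\epsilon_1\psi]-E\psi^2=\sigma^{-2}-E(\psi-\epsilon_1/\sigma^2)^2. \tag{2.5}$$

Call $\psi(\mathbf z,\mathbf X)$ a *simple score* if it has two properties. First, it is a finite rational linear combination of indicators of semialgebraic sets defined by polynomials with rational coefficients. Second, it changes sign when $z_1$ and $\mathbf x_1$ both change sign. There are countably many simple scores, and we fix an enumeration.

Put $\delta=(mh)^{-1/2}$ and $m_0=\lceil m\sqrt h\rceil$. Split the subpopulations at random into groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$, the first two of size $m_0$. The following steps use neither $\sigma$ nor the covariate distribution.

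*Step 1 (pilot).* For $j\in\mathcal I_1$, choose a set of $s$ predictors uniformly at random. Let $\mathbf b_j$ be the vector on that set which interpolates observations $2,\dots,s+1$. Divide $[0,1]$ into $\lceil m_0^{1/4}\rceil$ equal bins. In each bin, consider the $j\in\mathcal I_1$ with $w_{j1}$ in the bin and $\|\mathbf x_{j1}\|\le1$. Give them the probability weights $\gamma_j$ that minimize

$$\sum_j\gamma_j^2+\sup_H\Big|\sum_j\gamma_j\big(I\{\mathbf x_{j1}\in H\}-I\{-\mathbf x_{j1}\in H\}\big)\Big|^2, \tag{2.6}$$

where $H$ ranges over half-spaces. On that bin, $\tilde f$ is a weighted median of the residuals $y_{j1}-\mathbf x_{j1}^{\rm T}\mathbf b_j$. With $\mathbf M=\int KUU^{\rm T}$, let $\tilde\theta=\mathbf M^{-1}\int K(u)U(u)\tilde f(w_0+hu)\,du$.

*Step 2 (choice of score).* Let $\psi_{ji}(a)$ be the value of $\psi$ when its first observation is $(y_{ji}-a,\mathbf x_{ji})$ and its other observations are $(y_{jl}-\tilde f(w_{jl}),\mathbf x_{jl})$, $l\ne i$. Put

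$$\dot\psi_{ji}(a)=\{\psi_{ji}(a-\sqrt\delta)-\psi_{ji}(a+\sqrt\delta)\}/(2\sqrt\delta).$$

Average $2\dot\psi_{j1}-\psi_{j1}^2$, evaluated at $\tilde f(w_{j1})$, over the $j\in\mathcal I_2$ with $|w_{j1}-w_0|\le m_0^{-1/4}$. Among the first $k_0$ simple scores, choose one that maximizes this average, and call the maximum $\hat J$.

*Step 3 (projection and update).* Let $\mathcal V$ be the class of functions of $\mathbf x_1$ obtained from the chosen $\psi$ by setting $z_1=\mathbf x_1^{\rm T}\mathbf b+a$, with arbitrary $\mathbf b$, $a$ and other observations. Write $\phi^o$ and $\phi^e$ for the odd and even parts of $\phi\in\mathcal V$. Separately for each $i$, let the vectors $\Gamma_{ji}\in\mathbb R^q$, $j\in\mathcal I_3$, minimize

$$h^{-1/2}\sum_j\|\Gamma_{ji}\|^2+\sup_{\phi\in\mathcal V}\Big\|\sum_j(\Omega_{ji}-\Gamma_{ji})\phi^o(\mathbf x_{ji})\Big\|^2+\sup_{\phi\in\mathcal V,\,t}\Big\|\sum_j\Gamma_{ji}\phi^e(\mathbf x_{ji})I\{w_{ji}\le t\}\Big\|^2. \tag{2.7}$$

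With sums over $j\in\mathcal I_3$ and $i\le n$, set $\hat{\mathbf A}=\sum\Omega_{ji}U_{ji}^{\rm T}\dot\psi_{ji}(U_{ji}^{\rm T}\tilde\theta)$ and

$$\hat\theta=\tilde\theta+\hat{\mathbf A}^{-1}\sum\big\{\Omega_{ji}\psi_{ji}(U_{ji}^{\rm T}\tilde\theta)-\Gamma_{ji}\psi_{ji}(\tilde f(w_{ji}))\big\}. \tag{2.8}$$

The *projected score estimator* $\hat f(w_0)$ is the first coordinate of $\hat\theta$, or zero if some step is undefined.

The weights $\Omega-\Gamma$ play the role of the projected spline basis of Lian, Zhao and Lv (2019). The second term of (2.7) removes the bias of the score, which is now a nonlinear function of $\mathbf x$. The third term keeps the pilot error from entering through the correction.

## 3. Asymptotic properties

Throughout, $n$ and $s$ are fixed. We use the following assumptions.

(A1) The triples $(w_{ji},\mathbf x_{ji},\epsilon_{ji})$ are i.i.d. over all $j$ and $i$. The error is $N(0,\sigma^2)$, with $\sigma>0$ fixed, and is independent of the covariates.

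(A2) $w$ has a continuous positive density $\lambda$ on $[0,1]$.

(A3) $f\in\mathcal F(L)$.

(A4) The $\beta^{(j)}$ are arbitrary nonrandom vectors with $\|\beta^{(j)}\|_0\le s$.

(A5) Given $w$, $\mathbf x\sim N(g(w),\Sigma)$. For a constant $c_0\ge1$, $\sup_w\|g(w)\|\le c_0$ and the eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$. The function $v=\Sigma^{-1}g$ is known.

(A6) The dimension $p$ and the covariate distribution are fixed. Given $w$, $\mathbf x$ has a density $\mu_w$, which is continuous in $w$ in total variation and gives positive mass to the unit ball. Moreover, with $0/0=0$,

$$\sup_{w,w'}\int\frac{\mu_{w'}(\mathbf x)^2+\mu_{w'}(-\mathbf x)^2}{\mu_w(\mathbf x)}\,d\mathbf x<\infty.$$

Assumptions (A5) and (A6) are alternatives. If $E[\mathbf x|w]=0$, then $v=0$ and (A5) requires no knowledge of $\Sigma$. Assumption (A6) makes the support of $\mathbf x$ symmetric and independent of $w$, but the distribution need be neither. It holds for $N(g(w),\Sigma)$ with unknown continuous $g$ and nonsingular $\Sigma$, and for any continuous positive joint density on $[0,1]\times[-1,1]^p$.

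In the first theorem, constants do not depend on $m$, $p$, $f$ or the coefficients.

**THEOREM 3.1.** *Assume* (A1)–(A4), *and let*

$$r_{m,p}=\min\Big\{1,\Big(\frac{p^{2s/(n-s+2)}}{m}\Big)^{2\alpha/(2\alpha+1)}\Big\}.$$

(i) *If $n>s$ and* (A5) *holds, the list estimator with $h=h_0r_{m,p}^{1/(2\alpha)}$ satisfies $E\{\check f(w_0)-f(w_0)\}^2\le Cr_{m,p}$.*

(ii) *If $n>s$ and $\mathbf x\sim N(0,\mathbf I)$ is independent of $w$, every estimator of $f(w_0)$ has maximal mean squared error at least $cr_{m,p}$ over* (A3) *and* (A4).

(iii) *If $n\le s$ and $\mathbf x$ has a density, the minimax mean squared error equals $L^2$ for every $m$. It is attained by the estimator $0$.*

**PROOF.** (i) Given $w$, the weight $e^{-v^{\rm T}\mathbf x}$ turns $N(g,\Sigma)$ into $e^{-v^{\rm T}g/2}$ times $N(0,\Sigma)$. Lemma 2(i) therefore gives

$$EG(\theta)=\int K(u)U(u)\,c_\theta(u)\{f(w_0+hu)-U(u)^{\rm T}\theta\}\,du,\qquad c\le c_\theta(u)\le C.$$

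Let $\theta_0\in[-L,L]^q$ contain the Taylor coefficients of $u\mapsto f(w_0+hu)$. Then $\|EG(\theta_0)\|\le Ch^\alpha$. Taking the inner product with $\theta_0-\theta$ shows that

$$\|EG(\theta)\|\ge c\|\theta-\theta_0\|-Ch^\alpha.$$

The squared weight turns $N(g,\Sigma)$ into $N(-g,\Sigma)$. By Lemma 2(ii) and independence of the subpopulations, each partial derivative of $G$ of order at most $q$ has variance at most $C\rho^2/(mh)$. The Sobolev inequality on $[-L,L]^q$ then gives $E\Delta^2\le C\rho^2/(mh)$ for $\Delta=\sup_\theta\|G-EG\|$.

Since $\|G(\check\theta)\|\le\|G(\theta_0)\|$, we have $\|\check\theta-\theta_0\|\le C(h^\alpha+\Delta)$. The risk is thus at most $C\{h^{2\alpha}+\rho^2/(mh)\}$. It is also at most $4L^2$, and (i) follows.

(ii) Draw the $\beta^{(j)}$ independently from the prior in Lemma 3. Compare $f_0=0$ with $f_1=c_1h^\alpha K((\cdot-w_0)/h)$, where $h$ is as in (i). For small $c_1$, $f_1\in\mathcal F(L)$. Given the covariates, the responses of one subpopulation have density $Q$ or $Q(\cdot-\mathbf a)$, where $a_i=f_1(w_{ji})$. We have

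$$\int\big(\sqrt{Q(\mathbf z-\mathbf a)}-\sqrt{Q(\mathbf z)}\big)^2d\mathbf z\le\frac{\|\mathbf a\|^2}{4}\int\frac{\|\nabla Q\|^2}{Q}.$$

The two factors on the right are independent. Hence the squared Hellinger distance between the two laws of the whole sample is at most $Cc_1^2mh^{2\alpha+1}\rho^{-2}\le Cc_1^2$. For small $c_1$, Le Cam's two-point bound gives a risk of at least $c\{f_1(w_0)\}^2$. In this argument we may take any $K$ with $K(0)>0$, which proves (ii).

(iii) Give the first $n$ coordinates of each $\beta^{(j)}$ independent $N(0,T^2)$ priors, and set the others to zero. The corresponding $n\times n$ design is almost surely invertible. Thus, for fixed $m$, the total variation distance between the laws under $f\equiv L$ and $f\equiv-L$ tends to zero as $T\to\infty$. The minimax risk is therefore at least $L^2$, which the estimator $0$ attains. □

For the second theorem, define the population local polynomial fit $\theta_h$ by

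$$E[\Omega_{ji}\{f(w_{ji})-U_{ji}^{\rm T}\theta_h\}]=0.$$

Its first coordinate $f_h(w_0)$ is the usual centering, with $f_h(w_0)=f(w_0)+O(h^\alpha)$. Let $K_*$ be the first coordinate of $\mathbf M^{-1}UK$, and put

$$V_h=\frac{\int K_*^2}{Nh\lambda(w_0)}.$$

The local polynomial estimator that knows all the $\beta^{(j)}$ has asymptotic variance $\sigma^2V_h$.

**THEOREM 3.2.** *Assume* (A1)–(A4), (A6) *and $n>s$. Then $R<1$. Put*

$$\tau_*^2=\frac{\sigma^2}{1-R}.$$

*Let $m\to\infty$ with $mh\to\infty$ and $mh^{2\alpha+1}=O(1)$.*

(i) *Let $\eta>0$, and fix $k_0$ large enough, depending on $\eta$ and the denoising problem* (2.4). *Along every sequence of functions and coefficients satisfying* (A3) *and* (A4), *there are random variables $\tau_m\ge\sigma$ such that*

$$\frac{\hat f(w_0)-f_h(w_0)}{\tau_m\sqrt{V_h}}\xrightarrow{d}N(0,1),\qquad \tau_m^2\le\hat J^{-1}+o_p(1),\qquad \hat J^{-1}\le\tau_*^2+\eta+o_p(1).$$

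(ii) *Suppose $h\asymp N^{-1/(2\alpha+1)}$. For every bounded, continuous, nondecreasing loss $\ell\ge0$,*

$$\sup_{L}\,\liminf_{m\to\infty}\,\inf_{\hat\vartheta}\,\sup_{f\in\mathcal F(L),\,\{\beta^{(j)}\}}E\,\ell\Big(\frac{|\hat\vartheta-f_h(w_0)|}{\sqrt{V_h}}\Big)\ge E\,\ell(\tau_*|Z|).$$

*The infimum includes estimators that know $\sigma$ and the covariate distribution.*

**REMARK 1.** In the setting of Theorem 3.1 with $n>s$, uniformly consistent estimation is possible if and only if $p^{2s/(n-s+2)}=o(m)$. This allows $p\gg N$ as soon as $n\ge3s-1$.

**REMARK 2.** Theorem 3.1(i) is stable under errors in $v$. Suppose (2.3) uses a nonrandom $v'$ with $\sup_w\|v'-v\|=\xi\le1$. The reweighted design then has a mean of norm $O(\xi)$, so its chi-square divergence from $N(0,\Sigma)$ is $O(\xi^2)$. By Lemma 2(ii) and the Cauchy–Schwarz inequality, this adds a term of size $O(\rho\xi)$ to $EG$. The risk bound increases by $C\rho^2\xi^2$.

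**REMARK 3.** If $p=s$ and $\mathbf x$ is independent of $w$, least squares is minimax in (2.4) and $R=s/n$. Theorem 3.2 then gives the familiar factor $n/(n-s)$. For a standard Gaussian design independent of $w$, Lemma 2 with $f=0$, after rescaling the score, and Lemma 3 give $1-R\asymp p^{-2s/(n-s+2)}$. The two theorems thus describe the same quantity.

**REMARK 4.** With undersmoothing, $mh^{2\alpha+1}\to0$, a normal confidence interval for $f(w_0)$ with variance $V_h/\hat J$ has at least its nominal coverage asymptotically. Note also that (2.4) imposes no unbiasedness on the score. Its bias can be corrected with all $N$ observations, while only about $Nh$ of them determine the variance, so the correction is asymptotically free.

**PROOF OF THEOREM 3.2.** Lemma 6 shows that $R<1$.

(i) We condition on the split and on the data in $\mathcal I_1\cup\mathcal I_2$. The chosen score is one of finitely many bounded functions. Put

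$$e=f-\tilde f,\qquad a_{ji}=f(w_{ji})-U_{ji}^{\rm T}\tilde\theta.$$

By Lemma 5, $\|e\|_\infty=O_p(m_0^{-1/4})=o_p(\sqrt\delta)$, and $e$ has total variation $O_p(1)$. Since $h^\alpha=O(\delta)$, both $\|\tilde\theta-\theta_h\|$ and $\sup_{|u|\le1}|f(w_0+hu)-U(u)^{\rm T}\tilde\theta|$ are $o_p(\sqrt\delta)$.

Evaluate $\psi$ with first observation $(\mathbf x^{\rm T}\beta^{(j)}+\epsilon_{j1}+a,\mathbf x)$ and other observations $(y_{jl}-\tilde f(w_{jl}),\mathbf x_{jl})$, $l\ge2$. Let $\Phi(\mathbf x,a)$ be its expectation, averaged over $j\in\mathcal I_3$. Because $\epsilon_{j1}$ is Gaussian, $\Phi$ has bounded derivatives of each order in $a$. In particular, $\dot\Phi(\mathbf x):=\partial_a\Phi(\mathbf x,0)$ is the corresponding average of $\sigma^{-2}E[\epsilon_{j1}\psi]$.

The sign property of $\psi$ gives $\Phi(-\mathbf x,-a)=-\Phi(\mathbf x,a)$. Hence $\Phi(\cdot,0)$ is odd and is a mixture of functions $\phi^o$, $\phi\in\mathcal V$. Likewise, $\dot\Phi$ is even and is a signed mixture of functions $\phi^e$, of total mass at most $1/\sigma$.

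By Lemma 7, the minimum of (2.7) is $o_p(\delta^2)$. The minimizer is unique, and so it is equivariant under permutations of $j$. Applying Lemma 4 for each $i$, the sum in (2.8) equals

$$\mathbf W+\sum\{\Omega_{ji}\Phi(\mathbf x_{ji},a_{ji})-\Gamma_{ji}\Phi(\mathbf x_{ji},e(w_{ji}))\}+o_p(\delta), \tag{3.1}$$

where

$$\mathbf W=\sum\Omega_{ji}\{\psi_{ji}(U_{ji}^{\rm T}\tilde\theta)-\Phi(\mathbf x_{ji},a_{ji})\}.$$

Expand $\Phi$ in its second argument. The term $\sum(\Omega_{ji}-\Gamma_{ji})\Phi(\mathbf x_{ji},0)$ is $o_p(\delta)$ by the second part of (2.7). The term $\sum\Gamma_{ji}\dot\Phi(\mathbf x_{ji})e(w_{ji})$ is $o_p(\delta)$ by the third part, since $e$ has bounded variation. The quadratic remainders satisfy

$$\sum\|\Omega_{ji}\|a_{ji}^2=o_p(\delta),\qquad \sum\|\Gamma_{ji}\|\,\|e\|_\infty^2\le\sqrt N\,o_p(h^{1/4}\delta)\,O_p(m_0^{-1/2})=o_p(\delta).$$

There remains $\sum\Omega_{ji}\dot\Phi(\mathbf x_{ji})a_{ji}$. Write $a_{ji}=U_{ji}^{\rm T}(\theta_h-\tilde\theta)+r(w_{ji})$. Then $r=O(h^\alpha)$ in the window and $E[\Omega_{ji}r(w_{ji})]=0$. By (A6), $\int\dot\Phi\mu_w-\int\dot\Phi\mu_{w_0}\to0$ uniformly in the window. Thus $r$ contributes $o(h^\alpha)+O_p(h^\alpha\delta)=o_p(\delta)$, and (3.1) becomes

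$$\mathbf W+\mathbf A(\theta_h-\tilde\theta)+o_p(\delta),\qquad \mathbf A=\sum\Omega_{ji}U_{ji}^{\rm T}\dot\Phi(\mathbf x_{ji}). \tag{3.2}$$

Let $\bar A=\int\dot\Phi\mu_{w_0}$. Let $\bar B$ be the average over $\mathcal I_3$ of $E\psi^2$, with $a=0$ and $\mathbf x\sim\mu_{w_0}$. We claim that

$$2\bar A-\bar B=\frac1{|\mathcal I_3|}\sum_{j\in\mathcal I_3}J(\psi,\beta^{(j)})+o_p(1)=\hat J+o_p(1). \tag{3.3}$$

The first equality holds because $e$ shifts the Gaussian errors by $o_p(1)$. For the second, consider any of the $k_0$ candidates. The average in Step 2 has of the order of $m_0^{3/4}$ terms, each bounded by $C\delta^{-1/2}\le Cm_0^{1/4}$, so its stochastic error vanishes. By Gaussian smoothness and continuity of $\mu_w$, it is within $o_p(1)$ of the average of $J(\psi,\beta^{(j)})$ over $\mathcal I_2$. Since the split is random and $J(\psi,\cdot)$ is bounded, this is within $o_p(1)$ of the average over $\mathcal I_3$.

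By Lemma 6, for large $k_0$ one candidate has $\inf_\beta J(\psi,\beta)\ge(\tau_*^2+\eta)^{-1}$. Hence $\hat J\ge(\tau_*^2+\eta)^{-1}-o_p(1)$, and by (3.3), $\bar A$ is bounded away from zero in probability.

Now $\mathbf A=n\lambda(w_0)\bar A\,\mathbf M+o_p(1)$. Lemma 4 and a Taylor expansion give $\hat{\mathbf A}-\mathbf A=O_p(\sqrt\delta)$. Together with (3.2), this yields

$$\hat\theta-\theta_h=\hat{\mathbf A}^{-1}\mathbf W+o_p(\delta).$$

The vector $\mathbf W$ is a sum of independent subpopulation contributions, each bounded by $C\delta^2$. Its mean is zero, because $\Phi$ is an average over $j$ and the covariate law does not depend on $j$. Products of two different observations, and products of means, contribute $O(1/m)=o(\delta^2)$ to its covariance. Therefore

$$\delta^{-2}\operatorname{Cov}(\mathbf W)=n\lambda(w_0)\Big\{\bar B-\int\Phi(\cdot,0)^2\mu_{w_0}\Big\}\int K^2UU^{\rm T}+o_p(1).$$

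Set $\tau_m^2=\{\bar B-\int\Phi(\cdot,0)^2\mu_{w_0}\}/\bar A^2$. Since $\sigma^2\bar A$ is the average of $E[\epsilon_{j1}\{\psi-\Phi(\mathbf x,0)\}]$, the Cauchy–Schwarz inequality gives $\tau_m\ge\sigma$. Lyapunov's theorem now gives the normal limit. Finally, $\tau_m^2\le\bar B/\bar A^2\le(2\bar A-\bar B)^{-1}$ whenever $2\bar A>\bar B$, and (3.3) completes the proof of (i).

(ii) Draw the $\beta^{(j)}$ independently from a prior $\pi$ on $s$-sparse vectors, and let $Q$ be the resulting density of $\mathbf z=\mathbf X\beta+\epsilon$ given $\mathbf X$. Consider

$$f^t(w)=t(Nh)^{-1/2}K_*((w-w_0)/h).$$

For bounded $t$, these functions lie in one class $\mathcal F(L)$. They shift the responses of subpopulation $j$ by $\mathbf a=(f^t(w_{ji}))_{i\le n}$. We have

$$\nabla Q/Q=-\sigma^{-2}E[\epsilon|\mathbf z,\mathbf X],\qquad \nabla^2Q/Q=\sigma^{-4}E[\epsilon\epsilon^{\rm T}|\mathbf z,\mathbf X]-\sigma^{-2}\mathbf I.$$

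By Jensen's inequality, $\int\|\nabla^2\sqrt Q\|^2$ and the fourth moment of the score are bounded uniformly in $\mathbf X$. Thus the first-order expansion of $\sqrt{Q(\cdot-\mathbf a)}$ has squared $L_2$ remainder at most $C\|\mathbf a\|^4$. Since $mE\|\mathbf a\|^4=O(\delta^2)\to0$, the remainders are negligible in total and the scores satisfy Lyapunov's condition. By Le Cam's second lemma, the family is locally asymptotically normal.

Cross products between different observations contribute $O(h)$ to the information for $t$. By continuity of $\mu_w$, the limiting information is $\lambda(w_0)J(\pi)\int K_*^2$, with $J(\pi)$ as in Lemma 6. Also, $\sqrt{Nh}\,f^t_h(w_0)\to t\int K_*^2$. The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) gives the lower bound $E\ell(|Z|/\sqrt{J(\pi)})$. Since $\inf_\pi J(\pi)=\tau_*^{-2}$ by Lemma 6, (ii) follows. □

## 4. Conclusion

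In this paper, we showed that a common nonparametric function can be estimated from studies that are all too small to estimate their own linear parts. Under our assumptions, $s+1$ observations per study are necessary and sufficient. The cost in variance has order $p^{2s/(n-s+2)}$ for the Gaussian designs in (A5), and equals $1/(1-R)$ for fixed $p$ under (A6).

Some questions remain. Our constants depend on $n$ and $s$, and we do not know whether the rate in Theorem 3.1 persists when $p$ diverges and $v$ is completely unknown. The proofs use Gaussian errors and a common covariate distribution. The lists in (2.3) require $O(p^s)$ small regressions per study, whereas the projected score estimator is a theoretical construction. A practical version of it would be of interest.

## APPENDIX: LEMMAS

In Lemmas 1 and 2 we suppress the index $j$ and use the notation following (2.2). For $B\subsetneq S$, let $r_{S,B}$ be the norm of the coordinates of $\mathbf b_S$ in $S\setminus B$.

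**LEMMA 1.** *Let $B\subsetneq S$ and $|S|=k\le n-1$. Suppose $\mathbf X_B$ has full column rank, and $\mathbf X_{S\setminus B}$ has i.i.d. $N(0,2c_0)$ entries independent of $(\mathbf Y,\mathbf X_B)$. For $t>0$ and $\nu\in\{0,1,2,3\}$,*

$$E\big[I\{D_S\le t\}(1\wedge t/r_{S,B})^\nu\,\big|\,\mathbf Y,\mathbf X_B\big]\le C(t/D_B)^{n-1-k+\nu}.$$

**PROOF.** We may assume $D_B>2t$. Let $\tilde{\mathbf X}$ be the projection of $\mathbf X_{S\setminus B}$ on the orthogonal complement of the span of $\mathbf X_B$. Since $D_B\le D_S+\|\tilde{\mathbf X}\|r_{S,B}$, the event $D_S\le t$ implies $t/r_{S,B}\le2t\|\tilde{\mathbf X}\|/D_B$.

By rotation invariance, the span of $\tilde{\mathbf X}$ is uniformly distributed and independent of $\|\tilde{\mathbf X}\|$. If $k<n-1$, then $D_S^2/D_B^2$ has the Beta$((n-1-k)/2,(k-|B|)/2)$ distribution. Hence $D_S\le t$ has conditional probability at most $C(t/D_B)^{n-1-k}$, a bound that is trivial if $k=n-1$. The moments of $\|\tilde{\mathbf X}\|$ are bounded, which finishes the proof. □

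**LEMMA 2.** *Assume* (A1)–(A5) *and $n>s$. Let $\mathbf x\sim N(\mathbf g_0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2)$ be independent of each other and of observations $2,\dots,n$. Put*

$$\Psi(a)=\sum_{S\in\mathcal L}\varphi_{t_{|S|}}\big(a+\mathbf x^{\rm T}(\beta-\mathbf b_S)+\epsilon\big).$$

(i) *If $\mathbf g_0=0$, then $c\le E\Psi(a)/a\le C$ for $0<|a|\le(q+1)L$.*

(ii) *For all $\mathbf g_0$, all $a$ and $0\le i\le q$, the $i$th derivative satisfies $E\{\Psi^{(i)}(a)\}^2\le C\rho^2$.*

**PROOF.** Gaussian convolution gives

$$E\varphi_t(a+rZ)=\Big(\frac{t^2}{t^2+r^2}\Big)^{3/2}a\exp\Big\{-\frac{a^2}{2(t^2+r^2)}\Big\}. \tag{A.1}$$

Differentiating (A.1), and separately bounding the density of $rZ$, we obtain for $t\ge1$, uniformly in $a$,

$$|E\varphi_t^{(i)}(a+rZ)|\le Ct(1\wedge t/r)^2,\qquad E\{\varphi_t^{(i)}(a+rZ)\}^2\le Ct^2(1\wedge t/r). \tag{A.2}$$

Since $(t_k/\rho)^{n-k+2}=p^{-k}$, the thresholds satisfy

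$$p^{k-l}(t_k/t_l)^{n-k+2}=(t_l/\rho)^{k-l}\le1,\qquad l<k. \tag{A.3}$$

Let $T$ be a set of size $s$ containing the support of $\beta$. Given the $w$'s, any $3s$ or fewer columns of $\mathbf X$ have joint density at most $C$ times that of i.i.d. $N(0,2c_0)$ entries. Every upper bound below concerns a nonnegative function that depends on $\mathbf X$ only through the columns in $T\cup S\cup S'$. We may therefore compute it under this i.i.d. law. The columns outside $T$ are then independent of $\mathbf Y$, and Lemma 1 applies.

(i) Apply (A.1) with $r^2=\sigma^2+(\beta-\mathbf b_S)^{\rm T}\Sigma(\beta-\mathbf b_S)$. Each member of the list contributes a nonnegative amount to $E\Psi(a)/a$.

With probability at least $c$, we have $\|\mathbf Y-\mathbf X\beta\|\le1$ and the least singular value of $\mathbf X_T$ is at least $c$. On this event $T$ fits, so some $S\subseteq T$ belongs to $\mathcal L$. For this set $\|\mathbf X(\beta-\mathbf b_S)\|\le1+t_{|S|}$, and so $\|\beta-\mathbf b_S\|\le Ct_{|S|}$. Its contribution is at least $c$, which proves the lower bound.

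For the upper bound, subsets of $T$ contribute at most $2^s$. Group the other sets by $k=|S|$ and $A=S\cap T$, and write $l=|A|<k$. The number of groups is bounded, and each has at most $p^{k-l}$ members. We have $\|\beta-\mathbf b_S\|\ge r_{S,A}$, and $S\in\mathcal L$ implies $D_A>t_l$. By Lemma 1 with $\nu=3$ and (A.3), a group contributes at most $Cp^{k-l}(t_k/t_l)^{n-k+2}\le C$.

(ii) Each term with $S\subseteq T$ is bounded by $C\rho$. It suffices to bound the second moment of the sum over one group. By (A.2), Lemma 1 with $\nu=1$ and (A.3), the diagonal terms contribute at most

$$Cp^{k-l}t_k^2(t_k/t_l)^{n-k}\le Ct_l^2\le C\rho^2.$$

Consider distinct $S,S'$ in the group, with $B=S\cap S'$ and $l\le b:=|B|<k$. Write $\mathbf x$ as $c_0^{-1/2}\mathbf Z$ plus an independent Gaussian vector, where $\mathbf Z\sim N(0,\mathbf I)$. The coordinates of $\mathbf Z$ in $S\setminus B$ enter only the term for $S$, and those in $S'\setminus B$ only the term for $S'$. Integrating them out and using (A.2) bounds the product of the two terms by

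$$Ct_k^2(1\wedge t_k/r_{S,B})^2(1\wedge t_k/r_{S',B})^2.$$

Next apply Lemma 1 with $\nu=2$ to the two independent sets of columns. There are at most $p^{b-l}p^{2(k-b)}$ such pairs. Their total contribution is at most

$$Cp^{b-l}E\Big[\big\{p^{k-b}t_k(t_k/D_B)^{n-k+1}\big\}^2I\{D_B>t_b,\ D_A>t_l\}\Big]. \tag{A.4}$$

If $b=l$, then $B=A$, and (A.3) bounds this by $Ct_l^2$.

If $b>l$, Lemma 1 with $\nu=0$ gives $P(D_B\le t,\ D_A>t_l)\le C(t/t_l)^{n-1-b}$. Split $(t_b,t_l]$ into $O(1+\log p)$ dyadic intervals, and treat $D_B>t_l$ separately. Then (A.4) is at most $C(1+\log p)\max\{F(t_b),F(t_l)\}$, where $F$ is the monomial

$$F(t)=p^{b-l}(t/t_l)^{n-1-b}\big\{p^{k-b}t_k(t_k/t)^{n-k+1}\big\}^2.$$

By (A.3),

$$F(t_l)\le p^{l-b}t_l^2\le\rho^2/p,\qquad F(t_b)\le(t_l/t_b)^3\,t_b^2\,(t_b/\rho)^2\le\rho t_b\le\rho^2p^{-1/(n+1)}.$$

The negative powers of $p$ absorb the logarithm. □

**LEMMA 3.** *Let $n>s$, and let the $n\times p$ matrix $\mathbf X$ have i.i.d. standard normal entries. There is a prior on $s$-sparse vectors for which the density $Q$ of $\mathbf X\beta+\epsilon$ given $\mathbf X$ satisfies*

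$$E\int\|\nabla Q\|^2/Q\le C\rho^{-2}.$$

**PROOF.** Take $s$ disjoint blocks of $p_0=\lfloor p/s\rfloor$ columns, so that $p_0^s\asymp\rho^{n-s+2}$. Choose one column uniformly from each block. Give the chosen columns coefficients $a\zeta_1,\dots,a\zeta_s$, where the $\zeta_k$ are uniform on $[1,2]$ and $a$ has density $n\rho^na^{-n-1}$ on $[\rho,\infty)$. All these choices are independent.

For $A\subseteq[s]:=\{1,\dots,s\}$, let $\mathbf X^A$ contain the chosen columns from the blocks in $A$. Let $\kappa_A$ be the density of $\mathbf z$ given only $\mathbf X^A$, and let $Q_A$ be its average over all choices of those columns. Thus $Q_{[s]}=Q$ and $Q_\emptyset=\bar Q:=EQ$. Restricting $a$ to lie between $\rho+\|\mathbf z\|$ and twice that value gives

$$\bar Q(\mathbf z)\ge c\rho^n(\rho+\|\mathbf z\|)^{-2n}. \tag{A.5}$$

First let $A\ne[s]$. Given $\mathbf X^A$, $a$ and $\zeta$, the vector $\mathbf z$ is spherical Gaussian with mean $a\mathbf X^A\zeta_A$ and variance of order $a^2$. For $i\le2$, the $i$th derivative of this Gaussian density is bounded by

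$$Ca^{-n-i}(1+\|\mathbf X^A\|)^{2n+1}(1+\|\mathbf z\|/a)^{-2n-1}.$$

Integrating over $a$ and using (A.5),

$$\|\nabla^i\kappa_A\|\le C\rho^{-i}(1+\|\mathbf X^A\|)^{2n+1}\bar Q. \tag{A.6}$$

Next let $A=[s]$, and put $D=\det\{(\mathbf X^A)^{\rm T}\mathbf X^A\}$. For fixed $a$, the derivatives of order at most two of the density of $\mathbf z$ given $(\mathbf X^A,a)$ are bounded by $C\tilde\kappa_a$, where $\tilde\kappa_a$ is the same density with the error variance doubled. Since $\zeta$ has a bounded density, $\tilde\kappa_a\le Ca^{-s}D^{-1/2}$. By (A.5),

$$E\int\tilde\kappa_a^2/\bar Q\le C\rho^{-n}a^{2n-s}E\big[D^{-1/2}(1+\|\mathbf X^A\|)^{2n}\big]\le C\rho^{n-s}(a/\rho)^{2n-s}.$$

The expectation is finite by Hölder's inequality. Indeed, $D$ is a product of independent chi-square variables with at least two degrees of freedom, so $ED^{-3/4}<\infty$. As $E(a/\rho)^{n-s/2}<\infty$, Minkowski's inequality over $a$ gives

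$$E\int\|\nabla^i\kappa_{[s]}\|^2/\bar Q\le C\rho^{n-s},\qquad i\le2.$$

Let $\mathcal H=\sum_A(-1)^{s-|A|}Q_A$ be the highest component in the Hoeffding decomposition of $Q$. It is an average of $p_0^s$ orthogonal terms, each an orthogonal projection of a copy of $\kappa_{[s]}$. Therefore

$$E\int\|\nabla^i\mathcal H\|^2/\bar Q\le C\rho^{n-s}p_0^{-s}\le C\rho^{-2},\qquad i\le2. \tag{A.7}$$

We have $Q-\bar Q=\mathcal H+\sum_{A\ne[s]}\pm(Q_A-\bar Q)$. So (A.6) and (A.7) give

$$E\int\|\nabla^iQ\|^2/\bar Q\le C\rho^{-2},\qquad i=1,2. \tag{A.8}$$

For $A\ne[s]$, averaging over permutations within blocks writes $Q_A$ as an average of means of $p_0$ i.i.d. terms. By (A.6), $E(Q_A-\bar Q)^{2s}\le Cp_0^{-s}\bar Q^{2s}$. Markov's inequality and (A.7) now give

$$\int\bar Q\,P(Q<\bar Q/2)\le C\rho^{-2}. \tag{A.9}$$

Finally, a Gaussian mixture satisfies $\nabla^2\log Q\succeq-\sigma^{-2}\mathbf I$, and so $\|\nabla Q\|^2/Q\le\operatorname{tr}\nabla^2Q+nQ/\sigma^2$. Using this where $Q<\bar Q/2$, we obtain

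$$\frac{\|\nabla Q\|^2}{Q}\le\frac{2\|\nabla Q\|^2+(\operatorname{tr}\nabla^2Q)^2}{\bar Q}+C\bar Q\,I\{Q<\bar Q/2\}.$$

The lemma follows from (A.8) and (A.9). □

**LEMMA 4.** *Let $\xi_1,\dots,\xi_k$ be i.i.d., with $k\ge2$. Let $F_1,\dots,F_k$ be independent random functions, bounded by $H$ and independent of the $\xi_j$, and put $\bar F=k^{-1}\sum_jEF_j$. If the weights $c_j$ are a permutation equivariant function of $(\xi_1,\dots,\xi_k)$, then, conditionally on the unordered sample,*

$$E\Big[\sum_jc_j\{F_j(\xi_j)-\bar F(\xi_j)\}\Big]^2\le CH^2\sum_jc_j^2.$$

**PROOF.** Split $F_j-\bar F$ into $F_j-EF_j$ and $EF_j-\bar F$. The first part gives conditionally independent centered terms. Given the unordered sample, the second gives $\sum_la_{l,\varpi(l)}$, where $\varpi$ is a uniform permutation and $a_{lj}=c_l(EF_j-\bar F)(\xi_l)$. The rows of this array sum to zero. By the variance formula of Hoeffding (1951), the second moment is at most $(k-1)^{-1}\sum_{l,j}a_{lj}^2$. □

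The remaining lemmas assume the conditions of Theorem 3.2, and constants may now depend on $p$ and the design. Half-spaces and semialgebraic families of fixed complexity are Vapnik–Chervonenkis classes. Hence all function classes used below have polynomial uniform covering numbers. For such a class with envelope $F$ and i.i.d. observations,

$$E\sup_\phi\Big|\sum_{j\le k}\{\phi(\xi_j)-E\phi\}\Big|^2\le CkEF^2; \tag{A.10}$$

see Theorem 2.14.1 of van der Vaart and Wellner (1996).

**LEMMA 5.** *Uniformly over* (A3) *and* (A4), *$\|\tilde f-f\|_\infty=O_p(m_0^{-1/4})$, and $\tilde f-f$ has total variation $O_p(1)$.*

**PROOF.** In (2.6), try weights proportional to $1\wedge\{\mu_{w_{j1}}(-\mathbf x_{j1})/\mu_{w_{j1}}(\mathbf x_{j1})\}$. Before normalization, they turn $\mu_w$ into the symmetric function $\mu_w(\mathbf x)\wedge\mu_w(-\mathbf x)$. Its integral over the unit ball is at least $c$, by (A6) and the Cauchy–Schwarz inequality. With probability tending to one, the normalizing sum is therefore at least $cm_0^{3/4}$ in every bin. By (A.10), the minima of (2.6), summed over all bins, are $O_p(m_0^{-1/2})$.

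Put $\xi_j=\mathbf x_{j1}^{\rm T}(\beta^{(j)}-\mathbf b_j)+\epsilon_{j1}$. Let $F(\mathbf x,t)$ be the average over $\mathcal I_1$ of $P(\xi_j\le t|\mathbf x_{j1}=\mathbf x)$. The function $F(\cdot,0)$ is a mixture of indicators of half-spaces, and $F(\mathbf x,0)+F(-\mathbf x,0)=1$. Hence

$$\sum_j\gamma_jF(\mathbf x_{j1},0)=1/2+O_p(m_0^{-1/4})$$

uniformly over bins. By Lemma 4, summed over bins, the weighted empirical distribution function of the $\xi_j$ at any given $t$ is within $O_p(m_0^{-1/4})$ of $\sum_j\gamma_jF(\mathbf x_{j1},t)$. This holds for all bins at once, with constants free of $t$.

With probability at least $\binom ps^{-1}$, the guessed set contains the support of $\beta^{(j)}$. In that case $\mathbf b_j-\beta^{(j)}$ does not depend on $\beta^{(j)}$, and is tight uniformly in $f$. Consequently,

$$\partial_tF(\mathbf x,t)\ge c\qquad\text{for }\|\mathbf x\|\le1,\ |t|\le1. \tag{A.11}$$

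Taking $t=\pm Cm_0^{-1/4}$ with $C$ large shows that the weighted medians of the $\xi_j$ are $O_p(m_0^{-1/4})$, uniformly over bins. Since $f$ is Lipschitz, the first claim follows. The second follows because there are $O(m_0^{1/4})$ bins. □

**LEMMA 6.** *In the denoising problem* (2.4), *for a prior $\pi$ on $s$-sparse vectors, let*

$$J(\pi)=\sigma^{-4}E\{E[\epsilon_1|\mathbf z,\mathbf X]\}^2.$$

*Then*

$$\inf_\pi J(\pi)=\frac{1-R}{\sigma^2}=\sup_{\psi\ {\rm simple}}\ \inf_{\|\beta\|_0\le s}J(\psi,\beta)>0.$$

**PROOF.** For positivity, let $\psi_0$ be the average of $\operatorname{sign}(z_1-\mathbf x_1^{\rm T}\mathbf b)$ over the $\binom ps$ interpolants $\mathbf b$ of Step 1. Then $\sigma^{-2}E[\epsilon_1\psi_0]$ is twice the average density of these residuals at zero. As in (A.11), it is at least some $c>0$ for all $\beta$. Hence $J(c\psi_0,\beta)\ge c^2$.

Let $J_*=\inf_\pi J(\pi)$. By (2.5), $\inf_\beta J(\psi,\beta)\le J_*$ for every $\psi$. It remains to find, for each $\eta>0$, a simple score with $\inf_\beta J(\psi,\beta)\ge J_*-5\eta$.

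We first dispose of the sign property. Multiply the first observation by the sign of its first covariate. This leaves every posterior of $\beta$ unchanged, and hence also $J_*$. Construct a score for the transformed problem and multiply it by the same sign. The result has the sign property and the same values of $J(\psi,\beta)$. The construction below uses only that $\mathbf X$ has a density and that $n>s$.

Every Bayes score $\sigma^{-2}E[\epsilon_1|\mathbf z,\mathbf X]$ has fourth moment at most $3\sigma^{-4}$. We can therefore choose an integer $H$ such that truncation at $\pm H$ lowers its Bayes value $J(\pi)$ by at most $\eta$, for all $\pi$.

Let $\Lambda$ be a set of at most $s$ coordinates, and let $r>0$. Let $\mathcal K(\Lambda,r)$ be the compact set of vectors that vanish on $\Lambda$, have at most $s-|\Lambda|$ nonzero entries and satisfy $\|\beta\|_\infty\le r$. Write $\mathbf P_\Lambda^\perp$ for the projection orthogonal to the columns of $\mathbf X_\Lambda$.

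Given a prior on $\mathcal K(\Lambda,r)$, add independent $N(0,T^2)$ coordinates $\beta_\Lambda$. The truncated Bayes score has value at least $J_*-\eta$. It is a function of $\mathbf X$, $\mathbf P_\Lambda^\perp\mathbf z$ and the least squares coefficients of $\mathbf z$ on $\mathbf X_\Lambda$. These coefficients equal $\beta_\Lambda$ plus a random vector that involves neither $\beta_\Lambda$ nor $T$. Replacing them by $\beta_\Lambda$ changes their joint law with $(\epsilon,\mathbf X,\mathbf P_\Lambda^\perp\mathbf z)$ by $o(1)$ in total variation as $T\to\infty$.

After this replacement, average over $\beta_\Lambda$. For large $T$, concavity shows that the resulting function of $(\mathbf P_\Lambda^\perp\mathbf z,\mathbf X)$ has value greater than $J_*-2\eta$. By $L_2$ approximation, so does some step function on finitely many rational boxes that is bounded by $H$.

These step functions form a convex set. The function $J(\psi,\beta)$ is concave in $\psi$ and continuous on the compact set $\mathcal K(\Lambda,r)$. The minimax theorem of Fan (1953) therefore lets us interchange the supremum over step functions and the minimum over priors. After rounding its values to rationals, we obtain a step function $\psi^{\Lambda,r}$ of $(\mathbf P_\Lambda^\perp\mathbf z,\mathbf X)$ with $|\psi^{\Lambda,r}|\le H$ and

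$$J(\psi^{\Lambda,r},\beta)\ge J_*-3\eta \tag{A.12}$$

whenever the part of $\beta$ outside $\Lambda$ lies in $\mathcal K(\Lambda,r)$.

We next identify the large coordinates. Let $\hat\beta$ be the best subset estimator with $s$ predictors, with ties broken in a fixed order. We claim that $\hat\beta-\beta$ is tight, uniformly in $\beta$. For $|S|=s$ and a unit vector $\mathbf u$ vanishing on $S$, we have $\mathbf P_S^\perp\mathbf X\mathbf u\ne0$ almost surely, because $n>s$. By compactness of the sphere,

$$\sup_{\mathbf u}P(\|\mathbf P_S^\perp\mathbf X\mathbf u\|\le t)\to0\qquad\text{as }t\to0.$$

If $S$ is selected, then $\|\mathbf P_S^\perp\mathbf X_{S^c}\beta_{S^c}\|\le2\|\epsilon\|$. The probability of selecting an $S$ with large $\|\beta_{S^c}\|$ is thus uniformly small. Moreover,

$$\hat\beta_S-\beta_S=(\mathbf X_S^{\rm T}\mathbf X_S)^{-1}\mathbf X_S^{\rm T}(\mathbf X_{S^c}\beta_{S^c}+\epsilon),$$

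which proves the claim.

For integers $b$ and $k$, define $\hat\Lambda_l=\{i:|\hat\beta_i|>(2l+1)b\}$ and

$$\psi=\frac1k\sum_{l=1}^k\psi^{\hat\Lambda_l,\,2lb}.$$

For any $\beta$, at most $s$ of the intervals $(2lb,(2l+2)b]$ contain some $|\beta_i|$. For every other $l$, we have $\hat\Lambda_l=\{i:|\beta_i|>2lb\}$ whenever $\|\hat\beta-\beta\|_\infty<b$. By tightness, boundedness and (A.12), we can choose $b$ so that all such terms have value at least $J_*-4\eta$.

The remaining terms have value at least $-2H/\sigma-H^2$. By concavity, $J(\psi,\beta)\ge J_*-5\eta$ for all $\beta$ once $k$ is large. The score takes finitely many rational values on semialgebraic sets with rational coefficients, as required. □

**LEMMA 7.** *For each fixed simple score and each $i$, the minimum of* (2.7) *is $o_p(\delta^2)$.*

**PROOF.** Suppress $i$, treat one coordinate of $\Omega_j=\Omega(w_j)$ at a time, and put $m_1=|\mathcal I_3|\sim m$. For an odd function $a$ with $\sup_w\int a^2/\mu_w\le C$, define

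$$\Gamma_j[a]=\frac{a(\mathbf x_j)}{m_1\mu_{w_j}(\mathbf x_j)}.$$

Then $\sum_j\Gamma_j[a]^2=O_p(1/m)$. Since $\int a\phi^e=0$, (A.10) gives, uniformly in $\phi\in\mathcal V$ and $t$,

$$\sum_j\Gamma_j[a]\phi^o(\mathbf x_j)=\int a\phi^o+O_p(m^{-1/2}),\qquad \sum_j\Gamma_j[a]\phi^e(\mathbf x_j)I\{w_j\le t\}=O_p(m^{-1/2}). \tag{A.13}$$

Let $a_0$ be the odd part of $\mathbf x\mapsto m_1E[\Omega(w)\mu_w(\mathbf x)]$. It satisfies the integrability condition by (A6). For odd $\chi$, the variable

$$\mathbb G(\chi)=\sum_j\Omega_j\chi(\mathbf x_j)-\int a_0\chi$$

is centered. It is of order $\delta$, so we must remove most of it as well.

Let $\nu(\mathbf x)=\{\mu_{w_0}(\mathbf x)+\mu_{w_0}(-\mathbf x)\}/2$. Fix $\eta>0$, and take a finite $\eta$-net of $\{\phi^o:\phi\in\mathcal V\}$ in $L_2(\nu)$. Let $\chi_1,\dots,\chi_k$ be an orthonormal basis of its span, consisting of bounded odd functions, and let $\Pi$ be the orthogonal projection onto this span. In (2.7), try

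$$\Gamma_j=\Gamma_j[a_0]+\sum_{l=1}^k\mathbb G(\chi_l)\Gamma_j[\chi_l\nu].$$

The finitely many coefficients $\mathbb G(\chi_l)$ are $o_p(1)$. By (A.13), the value of (2.7) is at most

$$2\sup_\phi|\mathbb G(\phi^o-\Pi\phi^o)|^2+O_p(h^{-1/2}/m),$$

and the last term is $o_p(\delta^2)$.

For fixed $\eta$, the class $\{\phi^o-\Pi\phi^o\}$ is bounded and has polynomial uniform covering numbers. On this class, $\delta^{-1}\mathbb G$ is an empirical process with envelope $Ch^{-1/2}I\{|w-w_0|\le h\}$. The envelope has bounded second moment and satisfies Lindeberg's condition. By (A6), the covariances converge uniformly to a constant times $\int\chi\chi'\mu_{w_0}$. The process therefore converges weakly to a Gaussian process with this covariance (van der Vaart and Wellner (1996), Theorem 2.11.22).

In $L_2(\nu)$, the class has radius at most $\eta$. Its covering numbers there are at most those of $\{\phi^o\}$, because $I-\Pi$ is a contraction. Since $\mu_{w_0}\le2\nu$, Dudley's bound for the expected supremum of the limit is $C\eta\sqrt{\log(C/\eta)}$, with $C$ free of $\eta$. Letting $\eta\to0$ completes the proof. □

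## REFERENCES

BARON, D., DUARTE, M. F., WAKIN, M. B., SARVOTHAM, S. and BARANIUK, R. G. (2009). Distributed compressive sensing. Available at arXiv:0901.3403.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BICKEL, P. J. and KLAASSEN, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. in Appl. Math.* **7** 55–69.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CHAMBERLAIN, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60** 567–596.

FAN, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

GRAHAM, B. S. and POWELL, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80** 2105–2152.

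GREGORY, K., MAMMEN, E. and WAHL, M. (2016). Optimal estimation of sparse high-dimensional additive models. Available at arXiv:1603.07632.

GUO, Z., YUAN, W. and ZHANG, C.-H. (2019). Decorrelated local linear estimator: Inference for non-linear effects in high-dimensional additive models. Available at arXiv:1907.12732.

HIRSHBERG, D. A. and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

HOEFFDING, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* **22** 558–566.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

LIAN, H., ZHAO, K. and LV, S. (2019). Projected spline estimation of the nonparametric function in high-dimensional partially linear models for massive data. *Ann. Statist.* **47** 2922–2949.

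LIN, X. and CARROLL, R. J. (2006). Semiparametric estimation in general repeated measures problems. *J. R. Stat. Soc. Ser. B* **68** 69–88.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

REEVES, G., XU, J. and ZADIK, I. (2019). The all-or-nothing phenomenon in sparse linear regression. Available at arXiv:1903.05046.

STRASSER, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Ann. Statist.* **24** 879–901.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VERZELEN, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* **6** 38–90.

WANG, B., FANG, Y., LIAN, H. and LIANG, H. (2017). Additive partially linear models for massive heterogeneous data. Available at arXiv:1701.03772.

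ZHAO, T., CHENG, G. and LIU, H. (2016). A partially linear framework for massive heterogeneous data. *Ann. Statist.* **44** 1400–1437.
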